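# Intervention-Only Causal Discovery via Longest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard interventions can reveal causal links whose effects are masked by canceling pathways. Mazaheri, Zhang and Uhler (2026) make this precise under a condition called intervention-immediacy faithfulness. Their main theorem says that the $k$-RIC algorithm learns an $n$-vertex causal graph from $\mathcal O(n^2)$ interventions on at most $k$ variables each, provided that every non-adjacent pair can be separated by fewer than $k$ vertices. In this paper, we give a short proof from one elementary fact: in an acyclic graph, no edge of a longest path can be bypassed. Applying this fact to the true graph and then to the output replaces both inductions of the original proof. The same argument determines the output for every $k$. We visit candidate parents from nearest to farthest. The original pseudocode leaves this order open, and we show that the theorem is false if the order is arbitrary.

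## 1 INTRODUCTION

**Causal Discovery.** In a structural causal model (SCM), each variable is computed from its parents in a directed acyclic graph (DAG) and from its own noise [Pearl, 2009]. The goal of causal discovery is to find this DAG.

**Interventions.** A hard intervention disconnects a variable from its parents and sets it externally. Only the target and its descendants can respond. To learn whether a response is direct, one can repeat the experiment while also intervening on variables that block the indirect routes.

**Faithfulness.** The lack of a response is harder to interpret, because effects along different routes may cancel.

**Example 1.** Let $A=N_1$, $B=A+N_2$ and $C=B-A+N_3$, with independent standard Gaussian noises. Setting $A$ to zero leaves $C=N_2+N_3$ unchanged, although $A$ is a parent of $C$. If $B$ is held at zero, the same intervention lowers the variance of $C$.

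The intervention-immediacy (II) faithfulness of Mazaheri, Zhang and Uhler [2026] permits such models. It demands a response across an edge only when no other route remains open.

### 1.1 Contributions

We give a simpler proof of the main theorem of Mazaheri et al. [2026, Section 5.2], stated here as Theorem 2. The assumptions, the threshold $k>\kappa_{\max}$ and the $\mathcal O(n^2)$ bound are unchanged. Their results on unrestricted cardinality and partial identification follow in a few more lines each. The framework and algorithms are theirs, but our proofs assume no result from their paper or elsewhere.

The algorithm first finds the transitive closure and then prunes it. The original analysis of the first step is an induction in reverse topological order, with a descent through the children of a vertex inside it. The analysis of the second step is another induction, which transfers a minimum cut of the true graph to the partly pruned graph. We replace each induction with the choice of a longest path. The new point is to make the second choice *in the output, after deleting a would-be separator*. Every edge of that path has been tested, so the whole path lies in the true graph.

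One detail of the statement has to be settled. The published pseudocode does not say in which order the candidate parents of a vertex are visited. We use reverse topological order. Some such choice is necessary, since Proposition 1 refutes the claim that every order works.

### 1.2 Overview

Section 2 fixes notation. Section 3 states the assumptions and the longest-path lemma. Section 4 proves the three identification theorems. Only the counterexample, which those proofs do not use, is deferred to Appendix A.

### 1.3 Related Works

**Interventions in Causal Discovery.** The closest work is Mazaheri et al. [2026], which contains the only earlier argument for Theorem 2 that we know. Our Lemma 2 is their characterization of the first step, with a shorter proof. Our Lemma 3 is an observation they make separately for each of their two algorithms. Tian and Pearl [2001] recover the transitive reduction from changes in marginals when all descendants respond, and suggest closing the observed changes transitively when some do not. Chevalley et al. [2025] use such changes to infer a causal order.

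**Transitive Reduction.** Lemma 1 is the standard fact underlying the transitive reduction of a DAG [Aho et al., 1972]. Kocaoglu et al. [2017] find true edges in the transitive reductions of post-interventional graphs. Lemma 4 is close to that idea, but applies it to the algorithm's output. Bello and Honorio [2018] learn the transitive reduction and then add the missing edges by intervening on known parents. These two causal papers use faithfulness conditions that exclude Example 1, and their intervention sizes are not bounded in terms of $\kappa_{\max}$. Visiting the nearest candidates first is a familiar device in transitive-reduction algorithms [Goralčíková and Koubek, 1979]. To our recollection, Bello and Honorio use it as well.

## 2 Preliminaries

### 2.1 Notation

The true DAG is $\mathcal G=(\mathbf V,\mathbf E)$, with $n=|\mathbf V|$. All paths are directed. For a graph $\mathcal H$, we write $\mathrm{PA}_{\mathcal H}(Y)$ for the parents of $Y$, and $\mathcal H-\mathbf Z$ for the graph left after deleting the vertices in $\mathbf Z$. The transitive closure $\mathrm{TC}(\mathcal H)$ has an edge $X\to Y$ for each pair of distinct vertices with a path from $X$ to $Y$ in $\mathcal H$.

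A set $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ *separates* $(X,Y)$ in $\mathcal H$ if $\mathcal H-\mathbf Z$ has no path from $X$ to $Y$. The *local connectivity* of a non-adjacent ordered pair is the least size of a set separating it in $\mathcal G$. The largest local connectivity is $\kappa_{\max}$, taken to be $0$ if all pairs are adjacent.

### 2.2 Interventions

The variables follow an SCM on $\mathcal G$ with independent noises. Each variable has one designated hard intervention, which replaces its equation with an independent draw from a fixed distribution. We write $I(\mathbf A)$ for applying these interventions to all members of $\mathbf A$, and $P_{I(\mathbf A)}$ for the resulting distribution. The *cardinality* of $I(\mathbf A)$ is $|\mathbf A|$.

## 3 Assumptions and Framework

**Definition 1 (Most Immediate Child).** A child $Y$ of $X$ in a DAG $\mathcal H$ is a *most immediate child* (MIC) if the edge $X\to Y$ is the only path from $X$ to $Y$. A set $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ *isolates* the edge $X\to Y$ in $\mathcal H$ if $Y$ is a MIC of $X$ in $\mathcal H-\mathbf Z$.

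**Lemma 1.** *If $X\to Y$ lies on a longest path between two given vertices of a DAG, then $Y$ is a MIC of $X$.*

*Proof.* Any other path from $X$ to $Y$ has at least two edges. Substituting it for $X\to Y$ would give a longer walk between the given vertices, and in a DAG every walk is a path. ∎

**Definition 2 (Conditional Change Set).** For $X\notin\mathbf Z$, the set $\mathrm{CHG}(X\mid\mathbf Z)$ consists of the variables whose marginals differ between $P_{I(\mathbf Z\cup\{X\})}$ and $P_{I(\mathbf Z)}$.

We use two properties, for distinct $X,Y\notin\mathbf Z$.

* **II faithfulness.** If $Y$ is a MIC of $X$ in $\mathcal G-\mathbf Z$, then $Y\in\mathrm{CHG}(X\mid\mathbf Z)$.
* **Intervention locality.** If $\mathcal G-\mathbf Z$ has no path from $X$ to $Y$, then $Y\notin\mathrm{CHG}(X\mid\mathbf Z)$.

Mazaheri et al. also require the first property when a whole set containing $X$ is added to the intervention. We need only the single-variable case.

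The second property holds in every SCM. Under $I(\mathbf Z)$, compute $Y$ by substituting equations backwards, stopping at members of $\mathbf Z$. If no path from $X$ to $Y$ avoids $\mathbf Z$, the equation of $X$ is never used, so replacing it has no effect on $Y$.

## 4 Algorithm

We assume both properties throughout this section. The two algorithms of Mazaheri et al. prune a working graph $\mathcal G''$. To *test* an edge $X\to Y$ with a set $\mathbf Z$ means to keep it in $\mathcal G''$ if $Y\in\mathrm{CHG}(X\mid\mathbf Z)$, and to delete it otherwise.

### 4.1 Unrestricted Cardinality

> **Algorithm 1: Unrestricted Intervention Cardinality (UIC)**
>
> **Step 1.** Form $\mathcal G_{temp}$ from all edges $X\to Y$ with $Y\in\mathrm{CHG}(X\mid\emptyset)\setminus\{X\}$. Let $\mathcal G'=\mathrm{TC}(\mathcal G_{temp})$ and initialize $\mathcal G''$ to $\mathcal G'$. Number the vertices $V_1,\dots,V_n$ in a topological order of $\mathcal G'$.
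>
> **Step 2.** For $j=1,\dots,n$ and each $V_i\in\mathrm{PA}_{\mathcal G'}(V_j)$, test $V_i\to V_j$ with $\mathbf Z=\mathrm{PA}_{\mathcal G''}(V_j)\setminus\{V_i\}$.
>
> **Return** $\mathcal G''$.

Our first use of Lemma 1 is in the true graph.

**Lemma 2.** *Step 1 produces $\mathcal G'=\mathrm{TC}(\mathcal G)$. In particular, $\mathcal G'$ is a DAG containing $\mathcal G$.*

*Proof.* Locality gives $\mathcal G_{temp}\subseteq\mathrm{TC}(\mathcal G)$, and hence $\mathcal G'\subseteq\mathrm{TC}(\mathcal G)$. Conversely, if $\mathcal G$ has a path from $U$ to $W$, take a longest one. By Lemma 1 and II faithfulness, all its edges lie in $\mathcal G_{temp}$. ∎

Next, a test with an isolating set is always right.

**Lemma 3.** *Suppose each test uses a set that isolates the tested edge in the current $\mathcal G''$. Then $\mathcal G\subseteq\mathcal G''$ throughout, and a tested edge is kept if and only if it lies in $\mathcal G$.*

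*Proof.* The inclusion holds initially by Lemma 2. Suppose it holds when $X\to Y$ is tested with $\mathbf Z$. Then $\mathcal G-\mathbf Z$ has no path from $X$ to $Y$ other than, possibly, this edge. If the edge lies in $\mathcal G$, it is kept by II faithfulness. Otherwise it is deleted by locality. Either way, the inclusion persists. ∎

**Theorem 1.** *UIC returns $\mathcal G$, using at most $n^2$ interventions, each of cardinality at most $n-1$ when $n\ge2$.*

*Proof.* The other parents of $V_j$ isolate $V_i\to V_j$, so Lemma 3 applies, and every edge of $\mathcal G'$ is tested. Step 1 uses $n$ single-variable interventions. Each of the at most $\binom n2$ tests uses two interventions, neither of which includes $V_j$. ∎

### 4.2 Restricted Cardinality

Fix an integer budget $k\ge1$. An edge is now tested only if it can be isolated within the budget.

> **Algorithm 2: $k$-Restricted Intervention Cardinality ($k$-RIC)**
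>
> **Step 1.** As in Algorithm 1.
>
> **Step 2.** For $j=1,\dots,n$ and each $V_i\in\mathrm{PA}_{\mathcal G'}(V_j)$, in decreasing order of $i$, find a smallest set $\mathbf Z$ that isolates $V_i\to V_j$ in $\mathcal G''$. If $|\mathbf Z|<k$, test the edge with $\mathbf Z$.
>
> **Return** $\mathcal G''$.

A smallest isolating set is a minimum vertex cut between $V_i$ and $V_j$ once the edge itself is omitted, which is how the original pseudocode describes it. Ties may be broken arbitrarily.

Write $\widehat{\mathcal G}$ for the output. Lemmas 2 and 3 give $\mathcal G\subseteq\widehat{\mathcal G}\subseteq\mathrm{TC}(\mathcal G)$, so $\widehat{\mathcal G}$ is a DAG. Our second use of Lemma 1 is in this graph.

**Lemma 4.** *If $U\to W$ is an edge of $\widehat{\mathcal G}$, then no set of fewer than $k$ vertices separates $(U,W)$ in $\mathcal G$.*

*Proof.* Let $\mathbf S\subseteq\mathbf V\setminus\{U,W\}$ with $|\mathbf S|<k$. Take a longest path from $U$ to $W$ in $\widehat{\mathcal G}-\mathbf S$, and let $V_i\to V_j$ be any edge on it. By Lemma 1, $\mathbf S$ isolates this edge in $\widehat{\mathcal G}$.

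Any other path from $V_i$ to $V_j$ in $\mathcal G'$ uses only edges $V_a\to V_b$ with $b<j$, or with $b=j$ and $a>i$. Those edges were visited before $V_i\to V_j$, and none was deleted afterwards. So $\mathbf S$ already isolated $V_i\to V_j$ when it was visited, and the edge was therefore tested. It was kept, so it lies in $\mathcal G$ by Lemma 3.

The whole path thus lies in $\mathcal G-\mathbf S$. ∎

**Theorem 2 (Main theorem).** *Under II faithfulness and intervention locality, $k$-RIC with $k>\kappa_{\max}$ returns $\mathcal G$. It uses at most $n^2$ interventions, each of cardinality at most $k$.*

*Proof.* The DAG $\widehat{\mathcal G}$ contains $\mathcal G$. Any extra edge would join a pair that is non-adjacent in $\mathcal G$. That pair is separated in $\mathcal G$ by at most $\kappa_{\max}<k$ vertices, contrary to Lemma 4.

Step 1 uses $n$ single-variable interventions. Each of the at most $\binom n2$ tests uses $I(\mathbf Z)$ and $I(\mathbf Z\cup\{V_i\})$, where $|\mathbf Z|<k$. ∎

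The words "in decreasing order of $i$" cannot simply be dropped from Algorithm 2.

**Proposition 1.** *For every $k\ge2$, there is an II faithful SCM with $\kappa_{\max}=1$ on which $k$-RIC keeps a spurious edge if parents are visited in increasing order of $i$.*

The reason is that unvisited spurious edges into $V_j$ can push a cut over the budget. Appendix A gives the example and locates the corresponding gap in the original proof.

### 4.3 Partial Identification

Lemma 4 does not require $k>\kappa_{\max}$, so it also handles smaller budgets.

**Definition 3.** The *$k$-robust transitive closure* $\mathrm{TC}_k(\mathcal G)$ has an edge $U\to W$ for each pair of distinct vertices that no set of fewer than $k$ vertices separates in $\mathcal G$. This includes every edge of $\mathcal G$.

**Theorem 3.** *For every $k\ge1$, $k$-RIC returns exactly $\mathrm{TC}_k(\mathcal G)$.*

*Proof.* Lemma 4 says that $\widehat{\mathcal G}\subseteq\mathrm{TC}_k(\mathcal G)$. Conversely, suppose $U\to W$ is absent from $\widehat{\mathcal G}$. If it was absent from $\mathcal G'$, the empty set separates $(U,W)$ in $\mathcal G$ by Lemma 2. Otherwise it was deleted in a test with an isolating set $\mathbf Z$, where $|\mathbf Z|<k$. After that deletion, $\mathbf Z$ separates $(U,W)$ in $\mathcal G''$, and hence in its subgraph $\mathcal G$. In both cases, $U\to W$ is absent from $\mathrm{TC}_k(\mathcal G)$. ∎

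## 5 Discussion

II faithfulness guarantees a response across edges that cannot be bypassed, and a longest path consists entirely of such edges. This explains both steps of the algorithm. The only invariant needed during pruning is that no true edge has been lost. We never need the processed part of the graph to equal the truth, which is why the same proof covers budgets at which spurious edges survive.

The visiting order serves one purpose: it ensures that every output edge that can be isolated in $\widehat{\mathcal G}$ by fewer than $k$ vertices has been tested. Any order achieves this if untested edges are revisited until a full pass makes no new test. Each edge is still tested at most once, so Theorems 2 and 3 also hold for that variant.

**Limitations.** Like the original theorems, these results assume exact change sets and give no finite-sample guarantee. We do not revisit the parametric comparison of faithfulness assumptions in Mazaheri et al. [2026]. Proposition 1 concerns their pseudocode, and we make no claim about the order used in their software.

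## References

A. V. Aho, M. R. Garey, and J. D. Ullman. The transitive reduction of a directed graph. *SIAM Journal on Computing*, 1(2):131–137, 1972.

K. Bello and J. Honorio. Computationally and statistically efficient learning of causal Bayes nets using path queries. In *Advances in Neural Information Processing Systems*, 2018. arXiv:1706.00754.

M. Chevalley, P. Schwab, and A. Mehrjou. Deriving causal order from single-variable interventions: Guarantees & algorithm. In *International Conference on Learning Representations*, 2025.

A. Goralčíková and V. Koubek. A reduct-and-closure algorithm for graphs. In *Mathematical Foundations of Computer Science*, 1979.

M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Experimental design for learning causal graphs with latent variables. In *Advances in Neural Information Processing Systems*, 2017.

B. H. S. Mazaheri, J. Zhang, and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. In *Uncertainty in Artificial Intelligence*, 2026. arXiv:2607.11816.

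J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, second edition, 2009.

J. Tian and J. Pearl. Causal discovery from changes. In *Uncertainty in Artificial Intelligence*, 2001. arXiv:1301.2312.

## A Deferred Proofs

### A.1 Proof of Proposition 1

Take the vertices $A,B_1,\dots,B_{k-1},C,D$ and the edges

$$A\to B_m\to C\quad(1\le m<k),\qquad A\to C,\qquad C\to D.$$

The only non-adjacent ordered pairs joined by a path are $(A,D)$ and the pairs $(B_m,D)$. The set $\{C\}$ separates each of them, so $\kappa_{\max}=1$.

Let each variable equal $1$ plus the sum of its parents plus an independent standard Gaussian. Let each intervention set its target to $0$. Under $I(\mathbf Z)$, the mean of $Y$ is the number of paths in $\mathcal G-\mathbf Z$ that end at $Y$, counting the path of length zero. This number is $0$ if $Y\in\mathbf Z$.

Suppose $X\to Y$ is an edge of $\mathcal G-\mathbf Z$. Enlarging $\mathbf Z$ by any set containing $X$ destroys the path $X\to Y$ and creates no new path, so it strictly lowers the mean of $Y$. The model is therefore II faithful, including in the version for sets.

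Step 1 returns $\mathrm{TC}(\mathcal G)$, and $A$ is first in every topological order. With parents visited in increasing order, $A\to D$ is thus the first edge into $D$ to be visited. At that moment $\mathcal G''$ contains the $k$ paths

$$A\to C\to D,\qquad A\to B_m\to D\quad(1\le m<k).$$

A set isolating $A\to D$ must contain all $k$ middle vertices. The spurious edge $A\to D$ is never tested and remains in the output. ∎

The original proof [Mazaheri et al., 2026, Appendix A.7] considers the first spurious edge on a path that avoids the true cut. It asserts that both ends of this edge precede the current vertex $V_j$, but the edge may end at $V_j$ itself. Here the path $A\to B_1\to D$ avoids the true cut $\{C\}$, and its only spurious edge ends at $V_j=D$.
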